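# Fatigue in Brittle Phase-Field Fracture: A Sharp Lifetime Law for Small $L^2$ Tractions in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider time-optimal control of the time-discrete phase-field model of brittle fracture with pointwise irreversibility. A planar, isotropic, initially intact body is loaded on a straight part of its boundary by tractions of $L^2$ norm at most $\Lambda$. The model has no built-in fatigue law. Nevertheless, for small phase-field length and residual stiffness, arbitrarily small $\Lambda$ suffices to break the loaded surface. As these three parameters tend to zero, the critical number of load steps is $\exp((\Theta+o(1))/\Lambda^2)$, where $\Theta=\frac{27\pi}{128}G_c(\mu+\min\{\lambda,\mu\})$ in terms of the toughness and the Lamé constants. The critical number of different tractions is $\exp((\Theta/2+o(1))/\Lambda^2)$. Above these numbers, unless the viscosity is exponentially large in $\Lambda^{-2}$, a periodic loading drives the phase-field of every solution nearly to zero along a boundary segment. Below either of them, under a regularity assumption that excludes crack-like corner singularities, every loading admits a stable solution with phase-field at least $3/4$. For large viscosity it is the only solution.

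**Mathematics Subject Classification (2020).** Primary 74R10; Secondary 49J40, 35J86, 74G70.

**Keywords.** time-optimal control, phase-field fracture, irreversibility, crack nucleation, fatigue.

## 1. Introduction

In this paper, we ask how much boundary force, and how many load steps, a controller needs in order to break an intact body. The fracture model is the phase-field approximation of [3, 4], discretized in time and subject to an irreversibility constraint. Its control by tractions in $L^2$ was studied by Neitzel, Wick, and Wollner [14, 15] and by Hehl, Mohammadi, Neitzel, and Wollner [12]; see [11] for control in the coefficients. These works treat existence, optimality conditions, and approximation for a fixed phase-field length $\varepsilon$. They do not determine when an admissible control produces a crack.

The onset of fracture is well understood for homogeneous states, which reach their peak stress at the phase-field value $3/4$, see [17]. For notches under increasing loads it has been studied numerically in [19]. Fatigue, that is, failure under repetition of individually harmless loads, is usually obtained by changing the model, either through a cohesive energy [4] or through a toughness that degrades with the load history [2, 5].

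We show that the unchanged brittle model already exhibits fatigue, and we find its lifetime law. The starting point is a feature of the setting of [12]: in two dimensions, the $L^2$ norm of a traction is invariant under the scaling that removes $\varepsilon$. For tractions of small norm $\Lambda$, the number $M$ of load steps and the number $N$ of different tractions needed to break the loaded surface satisfy

$$\Lambda^2\log M\to\Theta,\qquad \Lambda^2\log N\to\frac{\Theta}{2},\qquad \Theta=\frac{27\pi}{128}\,G_c\,(\mu+\min\{\lambda,\mu\}).\tag{1.1}$$

Here $\Lambda$, $\varepsilon$, and the residual stiffness $\kappa$ tend to zero at arbitrary relative rates, the material is isotropic, and the loaded boundary is straight. The two halves of (1.1) have the following meaning.

- The lower bound, Theorem 4.1, constructs a stable evolution with phase-field at least $3/4$. It needs $W^{1,p}$ regularity of the undamaged elasticity problem for some $p>4$. For large viscosity, the regime of [12], there is no other evolution.
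- The upper bound, Theorem 5.1, applies to every evolution, provided that the viscosity is not exponentially large in $\Lambda^{-2}$. The crack lies on the loaded boundary, and the tractions vary on scales below $\varepsilon$. We make no claim about later propagation into the interior.

To our knowledge, neither the fatigue effect nor an $\varepsilon$-uniform safe range for $L^2$ tractions has been proved before.

The mechanism is as follows. A single traction can create a driving force of order $\Lambda^2/x_2$ near one point of depth $x_2$, and this causes little damage. Under repeated loading, however, irreversibility forces the phase-field to become stable against the pointwise maximum of all driving forces, the quantity that is postulated in the history-field model [13]. Since $1/x_2$ is not integrable, $N$ tractions act together like a boundary source of order $\Lambda^2\log N$. Each of them has to be applied about $N$ times, which explains the factor two in (1.1).

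In Section 2, we describe the problem and derive two estimates for the phase-field inequality. In Section 3, we compute the largest stress that a traction of given norm produces in a half-plane. Section 4 contains the lower bound. Finally, in Section 5, we prove the upper bound and apply both bounds to the time-optimal control problem.

## 2. Problem Setting

The state consists of a displacement $u$ and a phase-field $\varphi$, with $\varphi=1$ in intact and $\varphi=0$ in broken material. With $g(\varphi)=(1-\kappa)\varphi^2+\kappa$, the energy under a traction $q$ is

$$\frac12\big(g(\varphi)\mathbb Ce(u),e(u)\big)-(q,u)_Q+G_c\Big(\frac1{2\varepsilon}\|1-\varphi\|^2+\frac\varepsilon2\|\nabla\varphi\|^2\Big).\tag{2.1}$$

In step $i$, one adds the viscous term $\frac\eta2\|\varphi-\varphi_{i-1}\|^2$ and imposes $\varphi\le\varphi_{i-1}$. Dividing $u$ and $q$ by $\sqrt{G_c}$, and $\eta$ by $G_c$, we assume $G_c=1$ from now on.

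### 2.1. Model Problem, Notation and Assumptions

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain, clamped on a nonempty finite union $\Gamma_D$ of closed boundary arcs. The control acts on a closed segment $\Gamma_c\subset\mathbb R\times\{0\}$, and $Q=L^2(\Gamma_c;\mathbb R^2)$. We assume that, within some distance $r_0>0$ of $\Gamma_c$, the domain coincides with $\mathbb H=\{x_2>0\}$ and there is no point of $\Gamma_D$. The rest of the boundary is traction free.

We identify $t\in\mathbb R$ with $(t,0)$, write $B_r^+=B_r\cap\mathbb H$, and denote the $L^2$ product and norm by $(\cdot,\cdot)$ and $\|\cdot\|$. The parameters satisfy $\varepsilon,\kappa\in(0,1)$ and $\eta\ge0$. The material law is $\mathbb Ce=2\mu e+\lambda(\operatorname{tr}e)I$ with $\mu>0$, $\lambda\ge0$. We set

$$W(\sigma)=\mathbb C^{-1}\sigma:\sigma,\qquad a=\frac1{\pi(\mu+\min\{\lambda,\mu\})},\qquad \Theta_m=\frac{2m^3(1-m)}a .$$

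The maximum of $\Theta_m$ over $m\in[0,1]$ is $\Theta=\Theta_{3/4}=27/(128a)$.

**Definition 2.1.** An *evolution* for $q_1,\dots,q_M\in Q$ is a sequence $(u_i,\varphi_i)\in H^1_D(\Omega;\mathbb R^2)\times H^1(\Omega)$, with $\varphi_0=1$ and $0\le\varphi_i\le\varphi_{i-1}$, such that $\sigma_i=g(\varphi_i)\mathbb Ce(u_i)$ satisfies

$$(\sigma_i,e(v))=(q_i,v)_Q\qquad\forall v\in H^1_D(\Omega;\mathbb R^2),\tag{2.2}$$

and, for all bounded $\psi\in H^1(\Omega)$ with $\psi\le\varphi_{i-1}$,

$$\varepsilon(\nabla\varphi_i,\nabla(\psi-\varphi_i))+\Big(\frac{\varphi_i-1}\varepsilon+\eta(\varphi_i-\varphi_{i-1})+F_i,\ \psi-\varphi_i\Big)\ge0 .\tag{2.3}$$

The driving force is

$$F_i=(1-\kappa)\varphi_i\,\mathbb Ce(u_i):e(u_i)=\frac{(1-\kappa)\varphi_i}{g(\varphi_i)^2}\,W(\sigma_i).\tag{2.4}$$

Each step is the state system of the unregularized control problem in [12]. The following assumption is not needed for Theorem 5.1.

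**Assumption 2.2.** For some $p>4$, the map $u\mapsto(\mathbb Ce(u),e(\cdot))$ is an isomorphism from $W_D^{1,p}$ onto $W_D^{-1,p}=(W_D^{1,p'})^*$.

This holds if $\partial\Omega$ is smooth and $\Gamma_D$ is a union of its components. On a polygon, it asks that all corner singularities be weaker than the one at a crack tip, as for a rectangle clamped along one side, cf. [10].

**Proposition 2.3.** *Evolutions exist for all data. Under Assumption 2.2, there is $\eta_0=\eta_0(\varepsilon,\kappa)$ such that the evolution is unique if $\eta\ge\eta_0$ and $\|q_i\|_Q\le1$ for all $i$.*

*Proof.* For existence, minimize (2.1) plus the viscous term over $\varphi\le\varphi_{i-1}$. Replacing $\varphi$ by $\varphi^+$ does not increase this functional.

The $\mathbb C$-orthogonal projection onto $e(H_D^1)$ has norm one on $L^2$ and is bounded on $L^p$. By interpolation, its norm on $L^{p_1}$ is below $1/(1-\kappa)$ for some $p_1\in(2,4)$. Since $Q\subset W_D^{-1,4}$, a Neumann series gives $\|e(u_i)\|_{L^{p_1}}\le C(\kappa)$.

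Let $(v,\psi)$ be the difference of two solutions of one step, and let $1/r+1/p_1=1/2$. Then (2.2) gives $\|e(v)\|\le C\|\psi\|_{L^r}$, and (2.3) gives $\varepsilon\|\nabla\psi\|^2+\eta\|\psi\|^2\le C\|\psi\|_{L^r}^2$. By Ehrling's lemma, $\psi=0$ for large $\eta$. □

The theorems are stated in the original variables. In all remaining lemmas and proofs, we use the rescaled functions

$$\varphi(\varepsilon x),\qquad\varepsilon^{-1/2}u(\varepsilon x),\qquad\varepsilon^{1/2}q(\varepsilon x)$$

on $\Omega_\varepsilon=\varepsilon^{-1}\Omega$, keeping the names of the functions and of the boundary parts. This leaves $\|q\|_Q$ unchanged. In (2.2)–(2.4), it replaces $\varepsilon$ by $1$ and $\eta$ by $\tilde\eta=\varepsilon\eta$.

### 2.2. The Phase-Field Inequality

Let $\langle Lf,v\rangle=(\nabla f,\nabla v)+(f,v)$ on $H^1(\Omega_\varepsilon)$, and let $\|\cdot\|_*$ be the norm of the dual space. The damage $d_i=1-\varphi_i$ satisfies $d_0=0$, $d_i\ge d_{i-1}$, and

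$$\langle Ld_i,v-d_i\rangle+\big(\tilde\eta(d_i-d_{i-1})-F_i,\,v-d_i\big)\ge0\qquad\text{for all bounded }v\ge d_{i-1}.\tag{2.5}$$

The Neumann heat kernel of a bounded Lipschitz domain satisfies Gaussian upper bounds and Gaussian Hölder bounds, up to a factor $e^{Ct}$, see [7]. After rescaling, this factor is $e^{C\varepsilon^2t}$. Hence, for small $\varepsilon$, the kernel $k_t$ of $e^{-tL}$ satisfies

$$0\le k_t(x,z)\le\Phi_t(x-z),\qquad|k_t(x,z)-k_t(y,z)|\le\Big(\frac{|x-y|}{\sqrt t}\Big)^{\gamma}\big(\Phi_t(x-z)+\Phi_t(y-z)\big)$$

for every small $\gamma>0$. Here $\Phi_t(z)=Ct^{-1}e^{-t/2-c|z|^2/t}$, with constants independent of $\varepsilon$.

We fix such a $\gamma<\min\{1/4,1-4/p\}$. Then $\int_0^\infty(1+t^{-\gamma/2})\Phi_t\,dt\le C\mathsf k$, where $\mathsf k(z)=|z|^{-\gamma}e^{-c'|z|}$ for some $c'>0$. In convolutions, functions are extended by zero.

**Lemma 2.4.** *Let $\varepsilon$ be small. Let $F_1,\dots,F_n$ be arbitrary functions with $0\le F_i\le H\in L^s(\Omega_\varepsilon)$, $s>1$, and let $d_i$ solve the obstacle problems (2.5).*

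*(i) It holds $Ld_n\le H$. With $C_1$ depending only on $\Omega$ and $\gamma$,*

$$d_n\le C_1\,\mathsf k*H,\qquad|d_n(x)-d_n(y)|\le C_1|x-y|^\gamma\big(\mathsf k*H(x)+\mathsf k*H(y)\big).$$

*(ii) If $F_i\le L\bar d+G_i$ for some $\bar d\in H^1$ and $G_i\in L^s$, then*

$$\|(d_n-\bar d)^+\|_{H^1}^2\le\sum_{i=1}^n\|G_i\|_*^2 .$$

*Proof.* (i) As in [1], we use the Lewy–Stampacchia inequality [18]. The increment $d_i-d_{i-1}$ solves the obstacle problem for $L+\tilde\eta$ with zero obstacle and right-hand side $F_i-Ld_{i-1}$. The inequality therefore reads

$$F_i\le f_i:=Ld_i+\tilde\eta(d_i-d_{i-1})\le\max\{F_i,Ld_{i-1}\}.$$

By induction, $Ld_i\in L^s$, $Ld_i\le H$, and $0\le f_i\le H$. Solving the recursion gives

$$d_n=\sum_{j=0}^{n-1}\tilde\eta^j(L+\tilde\eta)^{-j-1}f_{n-j}=\int_0^\infty e^{-tL}\Big(\sum_{j=0}^{n-1}e^{-\tilde\eta t}\frac{(\tilde\eta t)^j}{j!}f_{n-j}\Big)dt .$$

The bracket lies between $0$ and $H$, so the kernel bounds prove the claim.

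(ii) Let $w_i=(d_i-\bar d)^+$ and $v=w_i-w_{i-1}$. Since $0\le v\le d_i-d_{i-1}$, the function $d_i-v$ is admissible in the obstacle problem. This gives $\langle L(d_i-\bar d),v\rangle\le(G_i,v)$. As $v$ vanishes where $d_i\le\bar d$, the left-hand side equals $\langle Lw_i,v\rangle$. Hence

$$\|w_i\|_{H^1}^2-\|w_{i-1}\|_{H^1}^2=2\langle Lw_i,v\rangle-\|v\|_{H^1}^2\le\|G_i\|_*^2,$$

and we sum over $i$. Here $w_0=0$ if $\bar d\ge0$, which is the only case used below and which we take as part of the hypothesis. □

By (ii), excess forces accumulate only like the square root of the number of steps. The computation parallels Novikoff's estimate for the perceptron [16].

## 3. The Half-Plane Problem

For $q\in L^2(\mathbb R;\mathbb R^2)$, superposition of Flamant's solution [20] gives the stress

$$\sigma_q(x)=-\frac2\pi\int_{\mathbb R}\frac{q(t)\cdot(x-t)}{|x-t|^4}\,(x-t)\otimes(x-t)\,dt,\qquad x\in\mathbb H .$$

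It satisfies $|\sigma_q|\le C\|q\|x_2^{-1/2}$, its trace is harmonic, and

$$\int_{\mathbb H}\sigma_q:e(v)\,dx=\int_{\mathbb R}q\cdot v\,dt\qquad\forall v\in C_c^\infty(\mathbb R^2;\mathbb R^2).\tag{3.1}$$

Write $\operatorname{inc}E=\partial_{22}E_{11}+\partial_{11}E_{22}-2\partial_{12}E_{12}$, so that $\operatorname{inc}e(u)=0$. Every divergence-free symmetric field $\sigma$ satisfies

$$\operatorname{inc}\mathbb C^{-1}\sigma=\frac{\lambda+2\mu}{4\mu(\lambda+\mu)}\,\Delta\operatorname{tr}\sigma .\tag{3.2}$$

**Lemma 3.1.** *(i) It holds $\sup\{W(\sigma_q(0,1)):\|q\|\le1\}=a$.*

*(ii) Let $\sigma$ be a symmetric field that satisfies (3.1), has harmonic trace in $\mathbb H$, and obeys $\int_{B_r^+}|\sigma|=o(r^2)$ as $r\to\infty$. Then $\sigma=\sigma_q$.*

*Proof.* (i) Write $(0,1)-t=r\,n$ with $n=(\cos\alpha,\sin\alpha)$ and $\alpha\in(0,\pi)$, so that $dt=r^2d\alpha$. The function $f=r\,q\cdot n$ ranges over the unit ball of $L^2(0,\pi)$, and $\sigma_q(0,1)=-\frac2\pi\int f\,n\otimes n\,d\alpha$. Therefore

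$$W(\sigma_q(0,1))=\frac{(\operatorname{tr}\sigma_q)^2}{4(\lambda+\mu)}+\frac{|\operatorname{dev}\sigma_q|^2}{2\mu}=\frac{(\int f)^2}{\pi^2(\lambda+\mu)}+\frac{|\int fe^{2i\alpha}|^2}{\pi^2\mu}.$$

Bessel's inequality gives $\frac1\pi(\int f)^2+\frac2\pi|\int fe^{2i\alpha}|^2\le1$, and either term can equal one. The supremum is thus $\max\{1/(\pi(\lambda+\mu)),1/(2\pi\mu)\}=a$.

(ii) We may assume that $q=0$ and that $\sigma$ has been mollified in $x_1$. Its extension by zero is divergence free in $\mathbb R^2$. It therefore has an Airy function $A$, vanishing for $x_2<0$, with $\sigma=\operatorname{cof}\nabla^2A$. Since $\Delta A=\operatorname{tr}\sigma$, this function is biharmonic in $\mathbb H$. Since $\partial_{22}A=\sigma_{11}$, we have $A/x_2\to0$ locally uniformly as $x_2\downarrow0$.

Under these conditions, Duffin's reflection theorem [6] states that

$$A(x_1,-x_2):=(-A+2x_2\partial_2A-x_2^2\Delta A)(x_1,x_2)$$

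extends $A|_{\mathbb H}$ biharmonically to $\mathbb R^2$. The extension satisfies $\int_{B_r}|A|=o(r^4)$, so interior estimates give $\nabla^2A=0$. □

## 4. Loadings That Leave the Body Unbroken

**Theorem 4.1.** *Let Assumption 2.2 hold, and let $m\in[3/4,1)$ and $\delta\in(0,1)$. There are $c,K>0$ such that the following holds for all $\varepsilon,\Lambda\in(0,c]$, $\kappa\in(0,1)$, and $\eta\ge0$. Let $\|q_i\|_Q\le\Lambda$ for $i=1,\dots,M$, and suppose that*

*(a) $\Lambda^2\log M\le(1-\delta)\Theta_m$, or*

*(b) $M$ is arbitrary, and each $q_i$ is a multiple of one of $N$ fixed tractions, where $\Lambda^2\log N\le(1-\delta)\Theta_m/2$.*

*Then there is an evolution with*

$$\varphi_i\ge m,\qquad1-\varphi_i\le K\big(1+\operatorname{dist}(\cdot,\Gamma_c)/\varepsilon\big)^{-\gamma}\qquad(i=1,\dots,M).$$

*It is stable in the sense that the second variation of (2.1) at $(u_i,\varphi_i)$, in any direction $(v,\psi)$, is at least*

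$$\tfrac12\Big(\big(g(\varphi_i)\mathbb Ce(v),e(v)\big)+\varepsilon\|\nabla\psi\|^2+\varepsilon^{-1}\|\psi\|^2\Big).\tag{4.1}$$

In particular, a single small traction is harmless however often it is applied. By (4.1), the coercivity required in [12, Assumption 2.3] holds along this evolution even without viscosity.

### 4.1. Pointwise Stress Estimates

Let $\rho$ and $\rho_c$ be the distances to $\partial\Omega_\varepsilon$ and $\Gamma_c$, so that $\rho\le\rho_c$. Set $R=r_0/\varepsilon$ and $\omega=(1+\rho_c)^{-\gamma}$. Where $\rho_c<R/2$, we have $\rho=x_2$. We look for the damage in the convex compact set

$$\mathcal D=\Big\{d\in C(\overline\Omega_\varepsilon):\ 0\le d\le\min\{1-m,K\omega\},\ \ |d(x)-d(y)|\le K|x-y|^\gamma(\omega(x)+\omega(y))\Big\}.$$

**Lemma 4.2.** *Let $K>0$, $\theta\in(1/2,1)$, and $a'>a$. There are $C>0$ and $r_1\in(0,1)$ such that, for all small $\varepsilon$, all $\kappa$, $d\in\mathcal D$, and $q\in Q$, the stress solving (2.2) with $\varphi=1-d$ satisfies*

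$$|\sigma|^2\le C\|q\|_Q^2\,\rho^{\gamma-1}\rho_c^{-\gamma}\qquad\text{in }\Omega_\varepsilon,\tag{4.2}$$

$$|\sigma(x)|^2\le Cx_2^{\theta-1}\int_{\Gamma_c}\frac{|q(t)|^2}{|x-t|^\theta}\,dt\qquad\text{if }\rho_c(x)<R/2,\tag{4.3}$$

$$W(\sigma(x))\le a'\|q\|_Q^2/x_2\qquad\text{in }\Sigma:=\{\rho_c<1,\ 0<x_2<r_1\}.\tag{4.4}$$

*Proof.* The coefficient $g=g(1-d)$ lies in $[1/2,1]$, so $\|\nabla u\|^2\le C\|q\|_Q^2/\varepsilon$. On $B_{\rho(x)/2}(x)$, its Hölder seminorm is at most $CK\rho(x)^{-\gamma}$. The interior Schauder estimate [8] gives

$$|\nabla u(x)|^2\le C\rho(x)^{-2}\int_{B_{\rho(x)/2}(x)}|\nabla u|^2 .\tag{4.5}$$

*Step 1: decay on one scale.* There is $\tau\in(0,1/4)$ with the following property. Let $v$ solve the homogeneous system in $B_1^+$, with zero traction on the flat side and a coefficient in $[1/2,1]$ that is sufficiently close to a constant in $L^1$. Then

$$\int_{B_\tau^+}|\nabla v|^2\le\tfrac18\tau^{1+\theta}\int_{B_1^+}|\nabla v|^2 .$$

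For constant coefficients, boundary regularity gives the factor $C\tau^2$, and we choose $\tau$ with $C\tau^2<\frac18\tau^{1+\theta}$. The general case follows by contradiction. Indeed, if the coefficients converge to a constant and normalized solutions $v_n$ converge weakly to $v$, then $v$ solves the limit system. Testing with a cutoff times $v_n-v$ and using Korn's inequality gives strong convergence in $H^1(B_{1/2}^+)$.

*Step 2: proof of (4.3).* Let $\rho_c(x)<R/2$, let $x'=(x_1,0)$, and set $\Psi(r)=r^{-1-\theta}\int_{B_r(x')\cap\Omega_\varepsilon}|\nabla u|^2$. On $B_r^+(x')$, $r\le R/2$, the oscillation of $d$ is at most $CKr^\gamma$ and its mean is at most $CKr^{-\gamma}$. Hence Step 1 applies at all radii $r=\tau^jR/2$, with a number of exceptions bounded independently of $\varepsilon$.

At such a radius, subtract from $u$ the solution in $B_r^+(x')$ with traction $q$ and zero displacement on the semicircle. Its Dirichlet integral is at most $Cr\int_{|t-x'|<r}|q|^2$. We obtain

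$$\Psi(\tau r)\le\tfrac12\Psi(r)+Cr^{-\theta}\int_{|t-x'|<r}|q|^2dt .$$

At the exceptional radii, we use $\Psi(\tau r)\le\tau^{-2}\Psi(r)$. Since $\Psi(R)\le C\varepsilon^\theta\|q\|_Q^2$, iteration yields

$$\Psi(r)\le C\int_{\Gamma_c}\frac{|q(t)|^2}{(r+|t-x'|)^\theta}\,dt\qquad(0<r\le R).\tag{4.6}$$

Taking $r=2x_2$ and using (4.5) proves (4.3). Because $x_2\le\rho_c(x)\le|x-t|$, it also proves (4.2) where $\rho_c<R/2$.

*Step 3: proof of (4.2) where $\rho_c\ge R/2$.* We briefly return to the original variables. Let $\chi$ be a cutoff that vanishes within distance $r_0/8$ of $\Gamma_c$ and equals one beyond distance $r_0/4$. On its support, $|g-1|\le CK\varepsilon^\gamma$.

Replace $g$ by $1$ elsewhere. Then $\chi u$ solves the system with a right-hand side of norm at most $C\|u\|_{H^1}\le C\|q\|_Q$ in $W_D^{-1,p}$. For small $\varepsilon$, Assumption 2.2 and a Neumann series give $\|\nabla(\chi u)\|_{L^p}\le C\|q\|_Q$.

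In rescaled variables, (4.5) and Hölder's inequality now give $|\sigma|^2\le C\|q\|_Q^2\rho^{-1}(\varepsilon\rho)^{1-4/p}$. This implies (4.2), since $\varepsilon\le C/\rho_c$.

*Step 4: proof of (4.4).* If no $r_1$ works, there are data with $\|q\|_Q=1$ and points with $\ell=x_2\to0$ and $\ell W(\sigma(x))>a'$. Consider the stresses $\ell^{1/2}\sigma(x'+\ell y)$. Their tractions have norm one, so a subsequence converges weakly to some $\hat q$ with $\|\hat q\|\le1$.

Along a further subsequence, the rescaled coefficients converge to a constant in $C^\gamma_{\rm loc}$. By (4.6), the rescaled Dirichlet integrals over $B_r^+$ are at most $Cr$. By (3.2) and Lemma 3.1(ii), the stresses therefore converge weakly to $\sigma_{\hat q}$. Schauder estimates give convergence at $(0,1)$, which contradicts Lemma 3.1(i). □

### 4.2. Construction of the Evolution

*Proof of Theorem 4.1.* Choose $a'\in(a,2a)$ and $\theta\in(1/2,1)$ with

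$$\frac{a'(1-\delta)}{a\theta}\le1-\frac\delta2,$$

and set $\hat M=\exp((1-\delta)\Theta_m/\Lambda^2)$. In case (a), put $N=M$. In both cases, each $q_i$ is a multiple, with factor in $[-1,1]$, of one of $N\le\hat M$ tractions $p_l$ with $\|p_l\|_Q\le\Lambda$.

*Step 1: majorants.* If $d\in\mathcal D$, then (2.4) gives $F\le m^{-3}W(\sigma)$. By Lemma 4.2, for every $y\in(0,1)$, the driving force caused by such a multiple of $p_l$ satisfies

$$F\le H_0+H^y+G_l^y,\tag{4.7}$$

where

$$H_0=C\Lambda^2\rho^{\gamma-1}\omega,\qquad H^y=\frac{a'\Lambda^2}{m^3x_2}\mathbf 1_{\Sigma\cap\{x_2>y\}},\qquad G_l^y=C\,\mathbf 1_{\Sigma\cap\{x_2\le y\}}\,x_2^{\theta-1}\!\int\frac{|p_l(t)|^2}{|x-t|^\theta}dt .$$

These functions do not depend on $d$, and they belong to $L^s$ for $s$ close to one.

Let $H=H_0+H^{y_0}+\sum_lG_l^{y_0}$ with $y_0=\hat M^{-2}$. We estimate the three contributions to $\mathsf k*H$.

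- The function $\rho^{\gamma-1}$ is bounded in $L^s$ on unit balls for $s<1/(1-\gamma)$, and $\omega(z)\le\omega(x)(1+|x-z|)^\gamma$. Hölder's inequality gives $\mathsf k*H_0\le C\Lambda^2\omega$.
- We have $m^{-3}a'\Lambda^2\log(1/y_0)\le2$. Integrating first in the horizontal variable gives $\mathsf k*H^{y_0}\le C_0\omega$, where $C_0$ does not depend on $K$.
- Using $x_2^{\theta-1}|x-t|^{-\theta}\le x_2^{-1/2}|x_1-t|^{-1/2}$ in the same way gives $\sum_l\mathsf k*G_l^{y_0}\le CN\Lambda^2y_0^{1/2}\omega\le C\Lambda^2\omega$.

We now fix $K=C_1(C_0+1)$, which also fixes the constants $C$. For small $\Lambda$, it follows that

$$C_1\,\mathsf k*H\le K\omega.\tag{4.8}$$

*Step 2: a barrier.* Let $y=\hat M^{-1/(2\theta)}$ and $\bar d=L^{-1}(H_0+H^y)\ge0$. The function

$$\beta(x_2)=\frac{a'\Lambda^2}{2m^3}\int_y^1\big(e^{-|x_2-s|}+e^{-x_2-s}\big)\frac{ds}s$$

satisfies $-\beta''+\beta\ge H^y$ and $\beta'(0)=0$. Moreover,

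$$|\beta'|\le\beta\le m^{-3}a'\Lambda^2\log(1/y)\le(1-m)(1-\delta/2).$$

Let $\chi$ be a cutoff, even in $x_2$, that equals one on $\{\rho_c<R/4\}$, is supported in $\{\rho_c<R/2\}$, and has $|\nabla\chi|+|\Delta\chi|\le C\varepsilon$. Then $L(\chi\beta+C\varepsilon)\ge H^y$. Also $L^{-1}H_0\le C\Lambda^2$. For small $\varepsilon$ and $\Lambda$, the comparison principle gives

$$\bar d\le(1-m)(1-\delta/4).\tag{4.9}$$

Since $1/2<\theta<1$, we have $|x_1-t|^{-\theta}\in L^s(\mathbb R)+L^2(\mathbb R)$ for some $s>1$. On the horizontal sections of $\Sigma$, the traces of $v$ are bounded in $L^{s'}\cap L^2$ by $C\|v\|_{H^1}$. Integrating in $x_2$ yields

$$\|G_l^y\|_*\le C\Lambda^2y^\theta=C\Lambda^2\hat M^{-1/2}.\tag{4.10}$$

*Step 3: the fixed point.* Suppose that $d_1,\dots,d_{i-1}\in\mathcal D$ have been constructed. For $d\in\mathcal D$, solve (2.2) with $\varphi=1-d$, define $F$ by (2.4), and let $\tilde d$ solve (2.5) with this force. By Lemma 2.4(i) and (4.8), $\tilde d$ satisfies all conditions in the definition of $\mathcal D$, except possibly $\tilde d\le1-m$.

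We claim that

$$\|(\tilde d-\bar d)^+\|_{H^1}\le C\Lambda^2.\tag{4.11}$$

In case (a), this follows from Lemma 2.4(ii), (4.7), (4.10), and $M\le\hat M$. In case (b), Lemma 2.4(i) gives $L(\tilde d-\bar d)\le\sum_lG_l^y$. We test with $(\tilde d-\bar d)^+$ and use (4.10) and $N\le\hat M^{1/2}$.

Suppose that $\tilde d(x)>1-m$ at some point. By (4.9) and the Hölder bound, $\tilde d-\bar d\ge(1-m)\delta/8$ on a subset of $\Omega_\varepsilon$ whose measure is bounded below independently of $\varepsilon$ and $\Lambda$. For small $\Lambda$, this contradicts (4.11). Thus $\tilde d\in\mathcal D$.

The map $d\mapsto\tilde d$ is continuous. Uniform convergence of $d$ gives convergence of $u$ in $H^1$, and hence of $F$ in $L^s$, because $F\le H$. Then $\tilde d$ converges in $H^1$, and uniformly by compactness of $\mathcal D$. Schauder's fixed point theorem provides $d_i$.

*Step 4: stability.* The only term of the second variation without a sign is $4(1-\kappa)(\varphi_i\psi\,\mathbb Ce(u_i),e(v))$. Since $\varphi_i^2\le g(\varphi_i)$, its modulus is at most

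$$\tfrac12\big(g(\varphi_i)\mathbb Ce(v),e(v)\big)+C(|\sigma_i|^2,\psi^2).$$

By (4.2) and (4.3), the $L^s$ norm of $|\sigma_i|^2$ on each unit ball is at most $C\Lambda^2$, for some $s>1$. Local Sobolev inequalities give $(|\sigma_i|^2,\psi^2)\le C\Lambda^2\|\psi\|_{H^1}^2$. This proves (4.1) for small $\Lambda$. □

## 5. A Loading That Breaks the Surface

**Theorem 5.1.** *For every $\delta\in(0,1)$, there is $c>0$ such that the following holds whenever $\varepsilon,\kappa,\Lambda\in(0,c]$ and $0\le\varepsilon\eta\le\exp(\Theta/(4\Lambda^2))$. Let $S\subset\Gamma_c$ be a segment at distance at least $\sqrt\varepsilon$ from the endpoints of $\Gamma_c$, with*

$$|S|\le\varepsilon\exp\big(\delta\Theta/(8\Lambda^2)\big).$$

*Then there is an $N$-periodic sequence $q_1,\dots,q_M$ of smooth tractions of norm $\Lambda$, independent of $\kappa$ and $\eta$, with*

$$\Lambda^2\log M\le(1+\delta)\Theta,\qquad\Lambda^2\log N\le(1+\delta)\Theta/2,$$

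*such that every evolution satisfies $\varphi_M\le\delta$ a.e. on $S$.*

The restriction on $|S|$ is void once $\Lambda^2\le\delta\Theta/(8\log(|\Gamma_c|/\varepsilon))$.

### 5.1. The Periodic Loading

Smooth compactly supported functions of mean zero are dense in $L^2(\mathbb R;\mathbb R^2)$. By Lemma 3.1(i), there is such a function $\mathsf q$ with $\|\mathsf q\|=1$ and $W(\sigma_{\mathsf q}(0,1))>(1-\delta/4)a$.

Take $0\le\chi_0\in C_c^\infty(-1,1)$ with $\sum_k\chi_0(\cdot-k)=1$, and set $\zeta(y)=\chi_0(y_1/\tau)\chi_0(\tau^{-1}\log y_2)$. Then $\int\zeta\,y_2^{-1}dy=\tau^2$. We fix $\tau\in(0,1)$ so small that

$$\int_{\mathbb H}\zeta\,W(\sigma_{\mathsf q})\,dy\ge(1-\delta/4)\,a\tau^2 .\tag{5.1}$$

In rescaled variables, define

$$J=\Big\lceil\frac{(1+\delta/2)\Theta}{2\tau\Lambda^2}\Big\rceil,\qquad\ell_j=\frac{e^{-j\tau}}J,\qquad t_{jk}=k\tau\ell_j,\qquad q_{jk}(t)=\frac\Lambda{\sqrt{\ell_j}}\,\mathsf q\Big(\frac{t-t_{jk}}{\ell_j}\Big).$$

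We use all pairs with $1\le j\le J$, $k\in\mathbb Z$, and $\operatorname{dist}(t_{jk},S)\le\min\{J,\varepsilon^{-1/2}/2\}$. For small $\varepsilon$, these tractions are supported in $\Gamma_c$.

A *cycle* applies each of them once, in any fixed order. The loading consists of $Z=\lceil J^4/\ell_J\rceil$ cycles. The length $N$ of a cycle and the number $Z$ satisfy

$$N\le CJ^2e^{J\tau}e^{\delta\Theta/(8\Lambda^2)},\qquad Z\le CJ^5e^{J\tau}.$$

For small $\Lambda$, both are at most $\exp((1+\delta)\Theta/(2\Lambda^2))$. Thus $N$ and $M=NZ$ obey the bounds of the theorem. The hypothesis on the viscosity gives $\tilde\eta^2\le1/\ell_J$.

### 5.2. Two Limit Problems

The first lemma identifies the stress on the scale of a single traction. It needs no pointwise lower bound on the phase-field, so it allows for small broken regions.

**Lemma 5.2.** *Let $\kappa_n\to0$ and $U_n=B_{r_n}^+$ with $r_n\to\infty$. Let $u_n,\varphi_n\in H^1(U_n)$ with $0\le\varphi_n\le1$, and suppose that $\varphi_n$ converges in $H^1_{\rm loc}(\mathbb H)$ to a constant $m>0$. Set $g_n=(1-\kappa_n)\varphi_n^2+\kappa_n$ and $\sigma_n=g_n\mathbb Ce(u_n)$. Assume that $\sigma_n$ satisfies (3.1) with traction $\mathsf q$ for test functions supported in $B_{r_n}$, and that*

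$$\int_{U_n}\frac{y_2^{1/2}}{1+|y|^2}\,|\sigma_n|^2\,dy\le C .$$

*Then $\sigma_n\rightharpoonup\sigma_{\mathsf q}$ in $L^2_{\rm loc}(\mathbb H)$.*

*Proof.* The stresses are bounded in $L^2_{\rm loc}(\mathbb H)$ and, by Hölder's inequality, in $L^{5/4}(B_r^+)$ for every $r$. Any weak limit $\sigma$ satisfies (3.1) and $\int_{B_r^+}|\sigma|\le Cr^{7/4}$ for $r\ge1$. By (3.2) and Lemma 3.1(ii), it remains to show that $\operatorname{inc}\mathbb C^{-1}\sigma=0$.

Consider a square in $\mathbb H$ with center $x$ and sides of length $h$ parallel to the axes. For a symmetric field $E$ and two vertices $P,P'$, set

$$I_{PP'}=\int_0^1E\big(P+s(P'-P)\big)(P'-P)\cdot(P'-P)\,ds .$$

Let $T_hE(x)$ be the sum of $I_{PP'}$ over the four sides minus the sum over the two diagonals. For $E=e(u)$, we have $I_{PP'}=(u(P')-u(P))\cdot(P'-P)$, so that $T_he(u)=0$ a.e. For smooth $E$, Taylor expansion gives $T_hE=\frac{h^4}6\operatorname{inc}E+o(h^4)$.

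The first property implies

$$T_h(\mathbb C^{-1}\sigma_n)=T_h\big((1-m^2/g_n)\,\mathbb C^{-1}\sigma_n\big).$$

By Fubini's theorem and the one-dimensional Sobolev inequality, the supremum of $|\varphi_n-m|$ over the six segments tends to zero locally in measure, as a function of $x$. The same then holds for $|1-m^2/g_n|$. The integrals of $|\sigma_n|$ over the segments are locally bounded in $L^2$.

Hence $T_h(\mathbb C^{-1}\sigma_n)$ is locally bounded in $L^2$ and tends to zero locally in measure. It follows that $T_h(\mathbb C^{-1}\sigma)=0$. We mollify and let $h\to0$. □

The second lemma concerns the scale of the phase-field. Let $\Upsilon(m)=m^{-3}$ for $m>0$, and $\Upsilon(0)=0$.

**Lemma 5.3.** *Let $b>27/256$, and let $\phi\in H^1_{\rm loc}(\overline{\mathbb H})$ satisfy $0\le\phi\le1$ and*

$$\int_{\mathbb H}\big((1-\phi)v-\nabla\phi\cdot\nabla v\big)\,dx\ge b\int_{\mathbb R}\Upsilon(\phi)\,v\,dt\qquad\forall\,0\le v\in C_c^\infty(\mathbb R^2).\tag{5.2}$$

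*Then the trace of $\phi$ on $\mathbb R$ vanishes.*

*Proof.* Let $P\subset\mathbb R$ be the set where the trace is positive.

Suppose first that $P$ has full measure. Since $\phi$ is bounded, we may test with $\chi_0(x_1/T)e^{-x_2}$. Integration by parts gives

$$\int_{\mathbb R}\chi_0(t/T)\big(1-\phi-b\phi^{-3}\big)\,dt\ge-C/T .$$

Because $\phi^3(1-\phi)\le27/256$, the bracket is at most $27/256-b<0$. This is impossible for large $T$.

Suppose now that both $P$ and its complement have positive measure. After a reflection, there are density points $t_1<t_2$ of $P$ and of its complement, respectively. The function $t\mapsto|P\cap(t_1,t)|-t/4$ has an interior maximum on $[t_1,t_2]$, which we move to the origin. Then, for $r$ below some $r_2>0$,

$$|P\cap(0,r)|\le r/4\le|P\cap(-r,0)|.\tag{5.3}$$

We apply Carleman's method of differential inequalities to $E(r)=r^2+\int_{B_r^+}|\nabla\phi|^2$. Let $S_r$ be the semicircle of radius $r$. Testing with radial cutoffs of $\phi$ gives, for a.e. $r$,

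$$E(r)\le2r^2+\int_{S_r}\phi\,\partial_r\phi .$$

For a.e. $r\notin P$, the function $\phi$ vanishes at one end of $S_r$. Wirtinger's inequality then bounds $\|\phi\|_{L^2(S_r)}$ by $2r$ times the norm of the tangential derivative. Consequently, $E(r)\le rE'(r)$ for these $r$.

By (5.3) and an integration by parts, $\int_{(r,r_2)\setminus P}ds/s\ge\frac34\log(r_2/r)-\frac14$. Hence $E(r)\le Cr^{3/4}$. The trace vanishes on at least three quarters of $(0,r)$, so the trace and Poincaré inequalities yield $\int_{-r}^r\phi^2dt\le Cr^{7/4}$. With $P_r=P\cap(-r,0)$, Hölder's inequality and (5.3) give

$$\int_{P_r}\phi^{-3}dt\ge|P_r|^{5/2}\Big(\int_{P_r}\phi^2dt\Big)^{-3/2}\ge c\,r^{-1/8}.$$

As $r\to0$, this contradicts the local integrability of $\Upsilon(\phi)$ implied by (5.2). Thus $P$ is a null set. □

### 5.3. Passage to the Limit

*Proof of Theorem 5.1.* Suppose that the loading of Section 5.1 fails along a sequence with $\varepsilon,\kappa,\Lambda\to0$. We omit the sequence index and pass to subsequences freely. We place the origin at a density point of $\{\varphi_M>\delta\}\cap S$, translating the points $t_{jk}$ accordingly.

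*Step 1: test functions.* Let $\vartheta\in C_c^\infty(B_1)$ be a cutoff equal to one on $B_{1/2}$. With $y=(x-t_{jk})/\ell_j$, define

$$\zeta_{jk}(x)=\zeta(y),\qquad w_{jk}(x)=\frac{(y_2+J^{-2})^{1/2}}{1+|y|^2}\,\vartheta(\ell_jy).$$

Summation over $k$ gives $\sum_kw_{jk}\le C(y_2^{1/2}+J^{-1})/(1+y_2)$. The $J$ scales $\ell_j$ form a geometric sequence. Therefore

$$\sum_{j,k}\zeta_{jk}\le1,\qquad\sum_{j,k}w_{jk}\le C .\tag{5.4}$$

Let $\varpi(y)=(1+y_2)^{-3/2}(1+|y|)^{-2}$ and

$$\pi_{jk}(f)=\int_{B^+_{1/\ell_j}}\varpi(y)f(t_{jk}+\ell_jy)\,dy+\int_{-1/\ell_j}^{1/\ell_j}\varpi(t,0)f(t_{jk}+\ell_jt)\,dt ,$$

so that $\pi_{jk}(1)\le C$. For $v\in\{\zeta_{jk},w_{jk}\}$, differentiation gives $|\Delta_yv|+\ell_j^2v\le CJ^3\varpi$ in $\mathbb H$, and $|\partial_{y_2}v|\le CJ\varpi$ on $\mathbb R$. By Green's formula,

$$|\langle Lf,v\rangle|\le CJ^3\pi_{jk}(f)\qquad\text{for }0\le f\in H^1 .\tag{5.5}$$

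*Step 2: an almost stationary cycle.* The positive linear functional

$$\Pi(f)=\sum_{j,k}e^{-|t_{jk}|}\pi_{jk}(f)+\frac1{\ell_J}\int_{\Omega_\varepsilon}e^{-|x|}f\,dx$$

satisfies $\Pi(1)\le C/\ell_J$. The decrements of the phase-field over the $Z$ cycles are nonnegative and sum to at most one. Hence the decrement $D$ of some cycle satisfies

$$\Pi(D)\le CJ^{-4}.\tag{5.6}$$

Since $D\le1$ and $\tilde\eta^2\le1/\ell_J$, it follows that $\tilde\eta D\to0$ in $L^2$ on bounded sets.

Let $\psi$ be the phase-field at the end of this cycle, and set $\xi=L(1-\psi)+\tilde\eta D$. For each step $i$ of the cycle and bounded $v\ge0$, (2.5) gives

$$(F_i,v)\le\langle Ld_i,v\rangle+(\tilde\eta D,v)=\langle\xi,v\rangle-\langle L(\varphi_i-\psi),v\rangle .\tag{5.7}$$

The last step of the cycle shows that $\xi\ge0$. Testing with $\chi^2\psi$, for cutoffs $\chi$, bounds $\psi$ in $H^1$ on bounded sets. Thus $\psi\rightharpoonup\phi$ in $H^1_{\rm loc}(\overline{\mathbb H})$, and the traces converge in $L^2_{\rm loc}(\mathbb R)$. The measures $\xi$ are locally bounded, and $\langle\xi,v\rangle$ converges to the left-hand side of (5.2).

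We attach the index $jk$ to the step of this cycle in which $q_{jk}$ is applied. Since $0\le\varphi_{jk}-\psi\le D$, (5.5) and (5.7) give

$$(F_{jk},v)\le\langle\xi,v\rangle+CJ^3\pi_{jk}(D)\qquad\text{for }v\in\{\zeta_{jk},w_{jk}\}.\tag{5.8}$$

*Step 3: the effect of one traction.* To $(s,t)\in(0,1)\times\mathbb R$, we associate $j=\lceil sJ\rceil$ and the index $k$ with $t_{jk}\le t<t_{j,k+1}$. This pair eventually belongs to the loading. Each pair corresponds to a rectangle of area $\tau\ell_j/J$. Set

$$X(s,t)=\frac{(F_{jk},\zeta_{jk})}{\Lambda^2\ell_j},\qquad Y(s,t)=\frac{(F_{jk},w_{jk})}{\Lambda^2\ell_j}.$$

We claim that, for every $\beta>0$ and a.e. $(s,t)$,

$$\liminf\,(X+\beta Y)\ge(1-\delta/4)\,a\tau^2\,\Upsilon(\phi(t)).\tag{5.9}$$

Consider

$$\hat\varphi(y)=\varphi_{jk}(t_{jk}+\ell_jy),\qquad\hat\sigma(y)=\Lambda^{-1}\ell_j^{1/2}\sigma_{jk}(t_{jk}+\ell_jy).$$

Locally in $x_1$, we have $\|\psi(\cdot,x_2)-\psi(\cdot,0)\|_{L^2}\le Cx_2^{1/2}$. Together with the convergence of the traces and $\ell_j\le1/J$, this shows that $\int_{B_r^+}|\psi(t+\ell_jy)-\phi(t)|\,dy\to0$ locally in $L^1(ds\,dt)$, for every $r$. We pass to a subsequence along which this holds a.e. Moreover, $|t-t_{jk}|\le\ell_j$, and $\pi_{jk}(D)\to0$ by (5.6). Hence, for a.e. $(s,t)$, $\hat\varphi$ converges in $L^1_{\rm loc}$ to the constant $m=\phi(t)$.

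Let $0\le\chi\in C_c^\infty(\mathbb H)$. Testing the inequality in (5.7) with $\chi(y)\varphi_{jk}$ gives

$$\int\chi|\nabla\hat\varphi|^2dy\le\frac12\int\hat\varphi^2\Delta\chi\,dy+\int\chi\Big(\frac{x-t_{jk}}{\ell_j}\Big)(1+\tilde\eta D)\,dx\longrightarrow0 .$$

Thus $\hat\varphi\to m$ in $H^1_{\rm loc}(\mathbb H)$.

To prove (5.9), we may assume that $m>0$ and that the lower limit is finite. Along a subsequence realizing it, $Y$ is bounded. Since $q_{jk}$ has mean zero, the trace, Poincaré, and Korn inequalities give

$$\kappa\|e(u_{jk})\|^2\le C(q_{jk},u_{jk})_Q\le C\Lambda\ell_j^{1/2}\|e(u_{jk})\| .$$

Here we used that Korn's inequality $\|\nabla u\|\le C\|e(u)\|$ on $H_D^1$ is scale invariant. Pointwise, $|\sigma_{jk}|^2\le C\kappa^2|e(u_{jk})|^2+CF_{jk}$. Consequently,

$$\int_{B^+_{1/(2\ell_j)}}\frac{y_2^{1/2}}{1+|y|^2}|\hat\sigma|^2dy\le C+CY,$$

and Lemma 5.2 shows that $\hat\sigma\rightharpoonup\sigma_{\mathsf q}$. By (2.4),

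$$X=\int\zeta\,\frac{(1-\kappa)\hat\varphi}{g(\hat\varphi)^2}\,W(\hat\sigma)\,dy .$$

The fraction converges in measure to $m^{-3}$. We truncate it at $m^{-3}$ and use weak lower semicontinuity and (5.1). This proves (5.9).

*Step 4: summation over the cycle.* Let $0\le v\in C_c^\infty(\mathbb R^2)$. We multiply (5.8) by $v(t_{jk})$ and sum. By (5.6), the error terms add up to $O(1/J)$. The support of $\zeta_{jk}$ lies within distance $C/J$ of $t_{jk}$. Using (5.4), we therefore obtain

$$\frac{\Lambda^2J}\tau\iint v(t_{jk})\,(X+\beta Y)\,ds\,dt\le\langle\xi,v\rangle+C\beta+o(1).$$

Since $\Lambda^2J\tau\to(1+\delta/2)\Theta/2$, Fatou's lemma and (5.9), followed by $\beta\to0$, give (5.2) with

$$b=\Big(1-\frac\delta4\Big)\Big(1+\frac\delta2\Big)\frac{a\Theta}2>\frac{27}{256}.$$

By Lemma 5.3, the trace of $\phi$ vanishes.

*Step 5: the contradiction.* The even reflection of $\psi$ satisfies $-\Delta\psi\le1+\tilde\eta D$ in $B_1$, with a right-hand side bounded in $L^2$. Since $\varphi_M\le\psi$, the choice of the origin and the local maximum principle [9, Theorem 8.17] give, for small $r$,

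$$\delta\le\operatorname*{ess\,sup}_{B_r^+}\psi\le Cr^{-1}\|\psi\|_{L^2(B_{2r}^+)}+Cr .$$

We pass to the limit and apply Poincaré's inequality to $\phi$. This yields $\delta\le C\|\nabla\phi\|_{L^2(B_{2r}^+)}+Cr$, which is false for small $r$. □

### 5.4. The Time-Optimal Control Problem

Let $S$ be the segment $\Gamma_c$ shortened by $\sqrt\varepsilon$ at both ends. We consider

$$\min M\quad\text{subject to (2.2), (2.3)},\qquad\|q_i\|_Q\le\Lambda\ \ (i=1,\dots,M),\qquad\varphi_M\le\tfrac12\ \text{ on }S.\tag{TOC}$$

Let $M_*(\Lambda)$ be its optimal value. Let $N_*(\Lambda)$ be the least number of different tractions in a feasible loading of any length.

**Corollary 5.4.** *Let Assumption 2.2 hold and let $\delta\in(0,1/2)$. Fix $\varepsilon$ and $\kappa$ sufficiently small, depending on $\delta$, and fix $\eta\ge\eta_0(\varepsilon,\kappa)$. Then (TOC) is feasible for every $\Lambda>0$. For all sufficiently small $\Lambda$,*

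$$\big|\Lambda^2\log M_*(\Lambda)-\Theta\big|\le\delta\Theta,\qquad\big|2\Lambda^2\log N_*(\Lambda)-\Theta\big|\le\delta\Theta .$$

*Proof.* For small $\Lambda$, the conditions on $\varepsilon\eta$ and $|S|$ in Theorem 5.1 hold. This gives the upper bounds, as well as feasibility for small, and hence for all, $\Lambda$. By Proposition 2.3, the evolution is unique for $\Lambda\le1$. Theorem 4.1 with $m=3/4$ therefore gives the lower bounds. □
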